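# Newsboy Duopoly with Private Costs: A Short Proof of the Equilibrium Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Körpeoğlu, Şen and Güler (2008), which describes the equilibrium of a newsboy duopoly by three alternative systems of equations. In their model each firm privately draws one of two positive unit costs. A market demand with positive density is divided by strictly increasing share functions, and all unmet demand passes to the rival. Our proof writes a firm's effective demand as the larger of two quantities. Both directions of the theorem then reduce to one chain of inequalities. The same formula gives existence and uniqueness of the pure strategy equilibrium, with no fixed point theorem and no comparison of cases. These last two proofs also cover any finite number of cost levels, with arbitrary dependence between the firms' costs.

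*Keywords:* competitive newsvendor, demand spillover, private costs, Bayesian–Nash equilibrium

## 1. Introduction

A newsboy stocks a perishable good before he knows the demand for it. With the price normalized to one, he orders up to the point where the probability of selling the last unit equals its cost. When he has a competitor, this probability depends on the competitor's order, because customers who find one shelf empty try the other. When costs are private, he must also average over the orders that the competitor's different types would place.

Körpeoğlu, Şen and Güler (2008), henceforth KŞG, solve this problem for two firms with two cost levels each. Their main result, Theorem 2 of that paper, has two parts. The type with the highest cost orders as if there were no spillover. The other three orders satisfy one of three triangular systems of equations.

In this paper we prove that theorem, in both directions and under the original assumptions, from one formula. A firm's effective demand is the larger of its own share of the market and the market demand less the rival's stock. It therefore sells its last unit exactly when market demand reaches the smaller of two explicit numbers. Which number is smaller depends only on which firm's own customers exhaust its stock first. The three systems are the three places that one type can take in this ordering. The formula also shows that a type is unaffected by rival types that come later in the ordering, and this gives existence and uniqueness.

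Section 2 discusses earlier work and Section 3 sets out the model. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. The proofs are in the Appendix, where Sections A.1 and A.3 make up the entire proof of the main theorem.

## 2. Literature Review

Parlar (1988) introduces the game between two newsboys with independent demands and proves that its equilibrium is unique. Lippman and McCardle (1997) derive the firms' demands by splitting a common market demand. They show that competition does not lower industry inventory when all excess demand is reallocated. Netessine and Rudi (2003) treat many firms with a continuous joint demand distribution. Costs are common knowledge in all of these papers. Jiang, Netessine and Savin (2011) consider asymmetric information about demand, with firms that minimize regret.

KŞG add private costs to the model of Lippman and McCardle. They reach their characterization through four claims and four lemmas. They first show that one of the two high-cost types orders its stand-alone quantity. They then identify that type by a contradiction argument with cases, and finally expand the first-order conditions. The converse implication is left implicit. They obtain existence from the theory of supermodular Bayesian games (Van Zandt and Vives 2007), and uniqueness by comparing solutions of the three systems in pairs. Later versions of the work appear in Körpeoğlu (2012) and Güler, Körpeoğlu and Şen (2018). We have not examined the proofs in those versions, and our comparisons and numbering refer to the 2008 report.

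Several of our ingredients come from KŞG. They compare orders through the inverse share functions, as we do. Our Lemma 1 condenses their Claim 1 and their two-event expression for the stock-out probability. They also remark, on the basis of their Claim 4 and a further Lemma 5, that two rounds of dominance determine the order of the highest-cost type. Step 2 of our main proof is this idea. With our formula it takes three lines and replaces the chain of preliminary results.

Our existence proof borrows the rule of settling the smallest tentative value first from the shortest path algorithm of Dijkstra (1959). Our uniqueness proof uses the familiar device of examining the first point at which two solutions differ.

## 3. The Model

### 3.1. Demands

Market demand $D$ has a density that is positive on $(0,\bar d)$ and zero elsewhere, where $0<\bar d\le\infty$. This covers both the general model of KŞG and their uniform special case. Let $\overline G(x)=\Pr(D\ge x)$ for $x\in[0,\infty]$. This function is continuous and is strictly decreasing while positive, so $\overline G^{-1}(c)$ is well defined for $0<c\le1$.

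Firm $i\in\{1,2\}$ initially receives demand $s_i(D)$. The share functions $s_i:[0,\infty)\to[0,\infty)$ are continuous and strictly increasing, and
$$s_1(d)+s_2(d)=d.$$
KŞG write $s,\hat s$ for $s_1,s_2$. They assume invertibility from their Section 4.2 onward, and their theorem is stated in terms of the inverses. If $s_i$ is bounded, we put $s_i^{-1}(x)=\infty$ for $x$ beyond its range.

We write $j$ for the rival of firm $i$. If firm $j$ orders $y$, the effective demand of firm $i$ is
$$R_i(y)=s_i(D)+(s_j(D)-y)^+ .$$

### 3.2. Costs and Information

The selling price is 1. Firm $i$ privately observes its unit cost, which is $c_{iL}$ or $c_{iH}$, with $0<c_{iL}<c_{iH}\le1$. Costs are independent of each other and of $D$. The high cost has probability $p$ for firm 1 and $q$ for firm 2. The firms are labeled so that $c_{1H}\le c_{2H}$. The letters $a,b$ denote types in $\{1L,1H,2L,2H\}$.

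### 3.3. Strategies and Payoffs

Firm $i$ chooses an order in $[0,\overline Q_i]$, where $\overline Q_i=\overline G^{-1}(c_{iL})$. (Positivity of costs is implicit in KŞG, since it is what makes this bound finite when demand is unbounded.) A profile is a vector $Q=(Q_{1L},Q_{1H},Q_{2L},Q_{2H})$ of nonnegative orders. The probabilities of selling out an order $x$ are
$$
\begin{aligned}
M_1(x\mid Q)&=q\Pr(R_1(Q_{2H})\ge x)+(1-q)\Pr(R_1(Q_{2L})\ge x),\\
M_2(x\mid Q)&=p\Pr(R_2(Q_{1H})\ge x)+(1-p)\Pr(R_2(Q_{1L})\ge x).
\end{aligned}
$$
Since $E\min\{R,x\}=\int_0^x\Pr(R\ge z)\,dz$ for $R\ge0$, the expected profit of type $a$ of firm $i$ from ordering $x$ is
$$\int_0^x\big(M_i(z\mid Q)-c_a\big)\,dz. \tag{1}$$
An *equilibrium* means a pure strategy Bayesian–Nash equilibrium, that is, a profile in which each $Q_a$ maximizes (1) over $[0,\overline Q_i]$.

## 4. Equilibrium Orders

### 4.1. Preliminary Observations

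We call $s_i^{-1}(x)$ the *threshold* of an order $x$ of firm $i$. It is the market demand at which the firm's own customers exhaust the order. Given a profile $Q$, we write $t_a$ for the threshold of $Q_a$.

**Lemma 1.** *For $x,y\ge0$, let $t=s_i^{-1}(x)$ and $u=s_j^{-1}(y)$. Then*
$$
\Pr(R_i(y)\ge x)=\overline G(\min\{t,\,x+y\})=
\begin{cases}
\overline G(t)&\text{if } t\le u,\\
\overline G(x+y)&\text{if } t\ge u.
\end{cases}
$$

In particular, the usual newsboy condition is necessary and sufficient.

**Claim 1.** *Type $a$ of firm $i$ has a unique best response $B_a(Q)$ to any profile $Q$. It is the only $x\ge0$ with $M_i(x\mid Q)=c_a$. Hence $Q$ is an equilibrium if and only if*
$$M_i(Q_a\mid Q)=c_a\quad\text{for each firm } i \text{ and each of its types } a. \tag{2}$$

The main theorem needs nothing more. For existence and uniqueness we record one further consequence of Lemma 1. Say that $Q$ and $Q'$ *agree below* $\tau\in[0,\infty]$ if, for every type $b$, either $Q_b=Q'_b$ or both of these orders have threshold at least $\tau$.

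**Lemma 2.** *If $Q$ and $Q'$ agree below $\tau$ and $B_a(Q)$ has threshold at most $\tau$, then $B_a(Q')=B_a(Q)$.*

### 4.2. Existence

Consider the following procedure. Initially every type orders its firm's upper bound $\overline Q_i$ and is *unsettled*. In each round, choose an unsettled type whose best response to the current profile has the smallest threshold. Replace its order by that best response and declare it *settled*.

**Theorem 1.** *In the model of Section 3, the profile obtained after four rounds is an equilibrium.*

### 4.3. Structure and Uniqueness

The following is the main theorem of KŞG, written with the abbreviation $t_a$.

**Theorem 2.** *In the model of Section 3, a profile $Q$ is an equilibrium if and only if*

1) $Q_{2H}=s_2(\overline G^{-1}(c_{2H}))$, *and*

2) *one of the following holds.*

*(i)* $t_{2L}\ge t_{1L}$ *and*
$$
\begin{aligned}
q\,\overline G(Q_{1L}+Q_{2H})+(1-q)\,\overline G(t_{1L})&=c_{1L},\\
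q\,\overline G(Q_{1H}+Q_{2H})+(1-q)\,\overline G(t_{1H})&=c_{1H},\\
p\,\overline G(Q_{2L}+Q_{1H})+(1-p)\,\overline G(Q_{2L}+Q_{1L})&=c_{2L}.
\end{aligned}
$$

*(ii)* $t_{1L}>t_{2L}\ge t_{1H}$ *and*
$$
\begin{aligned}
q\,\overline G(Q_{1L}+Q_{2H})+(1-q)\,\overline G(Q_{1L}+Q_{2L})&=c_{1L},\\
q\,\overline G(Q_{1H}+Q_{2H})+(1-q)\,\overline G(t_{1H})&=c_{1H},\\
p\,\overline G(Q_{2L}+Q_{1H})+(1-p)\,\overline G(t_{2L})&=c_{2L}.
\end{aligned}
$$

*(iii)* $t_{1H}>t_{2L}$ *and*
$$
\begin{aligned}
q\,\overline G(Q_{1L}+Q_{2H})+(1-q)\,\overline G(Q_{1L}+Q_{2L})&=c_{1L},\\
q\,\overline G(Q_{1H}+Q_{2H})+(1-q)\,\overline G(Q_{1H}+Q_{2L})&=c_{1H},\\
Q_{2L}&=s_2(\overline G^{-1}(c_{2L})).
\end{aligned}
$$

**Theorem 3.** *The model of Section 3 has at most one equilibrium.*

None of the three theorems is used in the proof of another. Together they show that the procedure of Section 4.2 solves the correct system without knowing in advance which one applies.

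### 4.4. A Corollary

KŞG list additional cost levels and dependent costs among the possible extensions of their model. Our proofs of existence and uniqueness already cover both.

**Corollary 1.** *Keep the demand assumptions of Section 3.1. Let each firm have finitely many possible costs in $(0,1]$, each of positive probability, with any joint distribution independent of $D$. Define $\overline Q_i$ using the lowest cost of firm $i$. Then there is exactly one equilibrium, and the procedure of Section 4.2 finds it in one round per type. If a type of firm $i$ has the highest cost $c$ among all types of both firms, it orders $s_i(\overline G^{-1}(c))$.*

## 5. A Special Case: Uniform Demand and Equal Shares

Let $D$ be uniform on $(0,1)$, let $s_1(d)=s_2(d)=d/2$ and $p=q=1/2$, and take
$$(c_{1L},c_{1H},c_{2L},c_{2H})=(0.40,\,0.65,\,0.45,\,0.80).$$
The procedure runs as follows.

| Round | Type settled | Equation for its order $x$ | Order | Threshold |
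|---|---|---|---|---|
| 1 | $2H$ | $1-2x=0.80$ | 0.1 | 0.2 |
| 2 | $1H$ | $\frac12(0.9-x)+\frac12(1-2x)=0.65$ | 0.2 | 0.4 |
| 3 | $2L$ | $\frac12(0.8-x)+\frac12(1-2x)=0.45$ | 0.3 | 0.6 |
| 4 | $1L$ | $\frac12(0.9-x)+\frac12(0.7-x)=0.40$ | 0.4 | 0.8 |

Type $2L$ is settled between the two types of firm 1, so this is case (ii) of Theorem 2.

## 6. Concluding Remarks

The equilibrium conditions are triangular because a type's marginal revenue depends only on the rival orders with lower thresholds. This in turn holds because both initial demands are increasing functions of one random variable. The costs play little part in the argument, which is why their number and joint distribution can be changed freely. Under a random splitting rule, the order in which the firms run out of stock is itself random, and our argument does not apply.

## Appendix

### A.1. Proof of Lemma 1 and Claim 1

*Proof of Lemma 1.* The shares add up to $D$, so
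$$R_i(y)=\max\{s_i(D),\,D-y\}.$$
Thus $R_i(y)\ge x$ exactly when $D\ge\min\{t,x+y\}$. If $t$ is finite, then $t-(x+y)=s_j(t)-y$, which has the sign of $t-u$. This gives the two cases. If $t=\infty$, then $s_i$ is bounded, so $s_j$ is unbounded and $u<t$; the minimum is then $x+y$, as stated. □

*Proof of Claim 1.* The function $x\mapsto\min\{s_i^{-1}(x),x+y\}$ is continuous and strictly increasing, vanishes at 0, and is at least $x$. By Lemma 1, $M_i(\cdot\mid Q)$ is therefore continuous and non-increasing, starts at 1, decreases strictly while positive, and is at most $\overline G$. So it equals $c_a$ at exactly one point, which is at most $\overline G^{-1}(c_a)\le\overline Q_i$. The integrand in (1) is positive before this point and negative after it. □

### A.2. Proof of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Let $a$ be a type of firm $i$, and let $x=B_a(Q)$ have threshold $t\le\tau$. If a rival order differs between $Q$ and $Q'$, then by Lemma 1 the corresponding probability in $M_i$ equals $\overline G(t)$ under both profiles. Hence $M_i(x\mid Q')=M_i(x\mid Q)=c_a$, and Claim 1 gives $B_a(Q')=x$. □

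*Proof of Theorem 1.* We show that each round preserves the following property, which holds vacuously at the start:

> Every settled type orders its best response, and its threshold is at most that of the best response of any unsettled type.

Suppose a round settles type $a$ at threshold $\tau$ and changes $Q$ to $Q'$. The old order $\overline Q_i$ of type $a$ is at least its new order, so $Q$ and $Q'$ agree below $\tau$.

If $b$ is now settled (possibly $b=a$), then $Q'_b=B_b(Q)$, and this order has threshold at most $\tau$. Lemma 2 gives $Q'_b=B_b(Q')$.

If $b$ is still unsettled, then $B_b(Q')$ has threshold at least $\tau$. Otherwise Lemma 2, with the profiles exchanged, would give $B_b(Q)=B_b(Q')$, contradicting the choice of $a$.

So the property is preserved, and after the last round every type orders its best response. □

### A.3. Proof of Theorem 2

Let $d_0=\overline G^{-1}(c_{2H})$ and consider the chain
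$$d_0=t_{2H}\le t_{1H}\le t_{1L}. \tag{3}$$
We show that (2) is equivalent to conditions 1)–2) when (3) holds, and then that each side implies (3).

*Step 1: Under (3), the equations (2) are equivalent to 1)–2).* Condition 1) is part of (3). By Lemma 1, the equation of type $2H$ reads $\overline G(d_0)=c_{2H}$, which is true. For each type $a$ of firm 1, the term with weight $q$ is $\overline G(Q_a+Q_{2H})$. The remaining terms are determined by the place of $t_{2L}$, for which there are three possibilities:
$$t_{2L}\ge t_{1L},\qquad t_{1L}>t_{2L}\ge t_{1H},\qquad t_{1H}>t_{2L}.$$
In these cases Lemma 1 turns the equations of $1L$, $1H$ and $2L$ into systems (i), (ii) and (iii), term by term. In the last case the equation of $2L$ is $\overline G(t_{2L})=c_{2L}$, that is, $Q_{2L}=s_2(\overline G^{-1}(c_{2L}))$.

*Step 2: The equations (2) imply (3).* By Lemma 1, every type $a$ satisfies
$$\overline G(t_a)\le M_i(Q_a\mid Q)=c_a\le c_{2H}=\overline G(d_0),$$
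so $t_a\ge d_0$. The first case of Lemma 1 now gives $M_2(s_2(d_0)\mid Q)=\overline G(d_0)=c_{2H}$, so $Q_{2H}=s_2(d_0)$ by Claim 1. Finally, $Q_{1H}<Q_{1L}$ because $M_1(\cdot\mid Q)$ is non-increasing and $c_{1H}>c_{1L}$.

*Step 3: Conditions 1)–2) imply (3).* Condition 1) says that $t_{2H}=d_0$.

The inequality $t_{1H}\le t_{1L}$ is part of (ii). In (i) and (iii), the first two equations evaluate one non-increasing function at $Q_{1L}$ and at $Q_{1H}$, so the inequality follows from $c_{1H}>c_{1L}$.

It remains to show that $t_{1H}\ge d_0$. In (iii), $t_{1H}>t_{2L}=\overline G^{-1}(c_{2L})>d_0$. In (i) and (ii), $t_{1H}<d_0$ would also give $Q_{1H}+Q_{2H}<s_1(d_0)+s_2(d_0)=d_0$. The left side of the second equation would then exceed $\overline G(d_0)=c_{2H}\ge c_{1H}$, a contradiction. □

### A.4. Proof of Theorem 3

Suppose $Q\ne Q'$ are equilibria. Let $\tau$ be the smallest threshold, in either profile, of a type whose two orders differ. Exchanging the profiles if necessary, assume that $\tau$ is the threshold of $Q_a$, where $Q_a\ne Q'_a$. The profiles agree below $\tau$, so Lemma 2 gives
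$$Q'_a=B_a(Q')=B_a(Q)=Q_a,$$
a contradiction. □

### A.5. Proof of Corollary 1

For type $a$ of firm $i$, replace $M_i(x\mid Q)$ by
$$\sum_b\Pr(b\mid a)\,\Pr(R_i(Q_b)\ge x),$$
where $b$ runs over the rival's types. The proofs of Claim 1 and Lemma 2 use only that this is a finite average, with fixed weights, of the probabilities in Lemma 1. The proofs of Theorems 1 and 3 use only those two results and the finiteness of the set of types. All four proofs therefore apply unchanged.

For the last assertion, put $d_0=\overline G^{-1}(c)$. In equilibrium $\overline G(t_b)\le c_b\le c$ for every type $b$, so all thresholds are at least $d_0$. By Lemma 1, the order $s_i(d_0)$ then sells out with probability $\overline G(d_0)=c$. It is therefore the best response of a type of firm $i$ with cost $c$. □
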